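# A Short Proof of Convergence for (Distributed) Fractional Gradient Descent with Matrix Stepsizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Mazumder, Vyas, and Rathore (2026) state an $\mathcal O(1/T)$ stationarity bound for *Compressed Fractional Gradient Descent* (CFGD) with a matrix stepsize. We give a proof in two short steps: the normalised Caputo derivative is an average of ordinary derivatives, and one descent step is a completed square. The published theorem cannot be proved verbatim, because it is false. It fails for every negative terminal parameter in its stated range, and a non-diagonal stepsize can stall the method on a convex quadratic. We prove a corrected theorem, which gives the published inequality under one explicit condition. For diagonal stepsizes and no higher-order term, our constant is optimal and the admissible range of positive parameters is more than four times as long. The same argument gives a distributed bound whose dependence on the horizon has no exponential factor.

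## 1 Introduction

The problem under study is

$$\min_{x\in\mathbb R^d} f(x), \tag{1}$$

with $f$ continuously differentiable and possibly non-convex.

**Assumption 1.** *The function $f$ has a finite lower bound $f^*$.*

Fractional gradient methods replace each partial derivative of $f$ by a non-local quantity built from the following operator.

**Definition 1.** *For $\alpha\in(0,2)\setminus\{1\}$ and $m=\lceil\alpha\rceil$, the Caputo derivative of $\varphi:\mathbb R\to\mathbb R$ with terminal $b$ is*

$$D_b^\alpha\varphi(y)=\frac{\operatorname{sgn}(y-b)^{m-1}}{\Gamma(m-\alpha)}\int_b^y\frac{\varphi^{(m)}(\tau)}{|y-\tau|^{\alpha-m+1}}\,d\tau. \tag{2}$$

**Assumption 2 (Matrix Smoothness).** *For a nonzero symmetric matrix $\mathbf L\succeq0$ and all $x,y$,*

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\langle \mathbf L(y-x),y-x\rangle, \tag{3}$$

*and $\nabla f$ is $\ell$-Lipschitz, where $\ell=\lambda_{\max}(\mathbf L)$.*

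Mazumder, Vyas, and Rathore (2026), henceforth MVR, display only the quadratic upper bound, but their Lemma 2 uses the Lipschitz property as part of "$\mathbf L$-smooth". Example 3 shows that (3) alone is not enough.

Their main result, Theorem 1, concerns the algorithms of Section 2 with order $\beta\in(0,1)$, stepsize $\mathbf D$ and terminal parameter $\mu$. Put $\kappa=\frac{1-\beta}{2-\beta}$ and $K=\kappa\ell$. The claim is that, for $K\mu\in(-4.236,\,0.236)$,

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|_{\mathbf D}^2\le\frac{f(x_0)-f^*}{cT},\qquad c=1-K\mu-\frac{(1+K\mu)^2}{2}. \tag{4}$$

This paper gives a short proof of a corrected form of (4), together with examples showing why corrections are needed.

### Related Work

**Matrix-Based Step Size Methods** Li, Karagulyan, and Richtárik (2023) introduced the sketched iterations and stepsize conditions used here. They proved (4) for ordinary gradients, with $c=1/2$. For scalar stepsizes, Ajalloeian and Stich (2020, Lemma 2) handle a biased gradient by completing the square, and our descent step is their argument in a weighted norm. Distributed analyses of this kind follow Khaled and Richtárik (2020), who solve the resulting recursion with geometric weights.

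**Takeaway 1:** Descent only requires a bound on the relative error of the search direction, measured in the norm defined by the stepsize.

**Fractional Gradient Descent** The fractional gradient below is due to Shin, Darbon, and Karniadakis (2021). Their Gauss–Jacobi evaluation rests on rescaling the Caputo integral to a fixed interval, so we do not claim formula (9) as new. The closest analysis is that of Aggarwal (2024, Lemma 19 and Theorem 20), who treats scalar stepsizes without compression. Following Hai and Rosenfeld (2021), Aggarwal compares fractional and ordinary derivatives by integrating a Taylor remainder by parts against the singular kernel. MVR follow this route through four lemmas, removing a boundary term by L'Hôpital's rule. They then estimate the linear and quadratic terms of (3) separately.

**Takeaway 2:** Neither the integration by parts nor the separate estimates are needed. The separate estimates are also the source of the threshold $0.236$.

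### Contributions

1. We prove a corrected form of (4) directly from the definitions, for both algorithms at once (Theorem 1). The whole proof is in Section A and uses no outside result.
2. For diagonal stepsizes and no higher-order term, we obtain the optimal constant $(1-K^2\mu^2)/2=c+2K\mu$ on the optimal range $K|\mu|<1$.
3. We extend the proof to the distributed setting, where a short induction replaces the geometric weights (Theorem 2).
4. We refute the unrestricted statement (Section 5).

### Preliminaries

**Notations and Symbols** For symmetric $\mathbf M\succeq0$, write $\|v\|_{\mathbf M}^2=v^\top\mathbf Mv$. The coordinates of $v$ are $v^{(i)}$, and $\partial_if$ is the $i$-th partial derivative. The symbol $\mathbb E_t$ denotes expectation given everything that precedes the sketches of step $t$.

**Fractional Gradient Descent** For $\beta\in(0,1)$ and $\delta\in\mathbb R$, set

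$$\partial_b^{\beta,\delta}\varphi(y)=\frac{D_b^\beta\varphi(y)+\delta\,|y-b|\,D_b^{1+\beta}\varphi(y)}{D_b^\beta(\mathrm{id})(y)}, \tag{5}$$

with the value $\varphi'(y)$ when $b=y$. If $\varphi'$ is Lipschitz, then $\varphi''$ exists almost everywhere and is bounded, so (5) is well defined. MVR take $\delta=0$ in their experiments.

The $i$-th coordinate of the fractional gradient $\partial_b^{\beta,\delta}f(x)$ is (5) applied to $f$ as a function of $x^{(i)}$ alone, with terminal $b^{(i)}$. Terminals are chosen before the current sketch is drawn and satisfy

$$|x_t^{(i)}-b_t^{(i)}|\le|\mu|\,|\partial_if(x_t)|\qquad\text{for all } i. \tag{6}$$

This includes the rule $|x_t^{(i)}-b_t^{(i)}|=\mu\,\partial_if(x_t)$ of MVR, with or without absolute values on the right.

## 2 Compressed Fractional Gradient Descent with Matrix Stepsize

Fix $x_0$ and a symmetric matrix $\mathbf D\succ0$. Both algorithms have the form

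$$x_{t+1}=x_t-\mathbf P_t\,\partial_{b_t}^{\beta,\delta}f(x_t),\qquad \mathbf P_t=\begin{cases}\mathbf D\mathbf A_t&\text{(CFGD-1)},\\ \mathbf B_t\mathbf D&\text{(CFGD-2)}.\end{cases}$$

**Assumption 3.** *The sketches $\mathbf A_t$ (respectively $\mathbf B_t$) are independent copies of a symmetric positive semi-definite random matrix with mean $\mathbf I_d$.*

In either case $\mathbb E[\mathbf P_t]=\mathbf D$.

## 3 Convergence Analysis of CFGD

The stepsize conditions of MVR are $\mathbb E[\mathbf A_t\mathbf{DLD}\mathbf A_t]\preceq\mathbf D$ for CFGD-1 and $\mathbb E[\mathbf D\mathbf B_t\mathbf L\mathbf B_t\mathbf D]\preceq\mathbf D$ for CFGD-2. Both read

$$\mathbb E[\mathbf P_t^\top\mathbf L\mathbf P_t]\preceq\mathbf D. \tag{7}$$

Since the fractional gradient is defined coordinate by coordinate, it matters how far $\mathbf D$ is from diagonal. Let $\chi\ge1$ be any number such that

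$$\mathbf\Lambda\preceq\mathbf D\preceq\chi\mathbf\Lambda\quad\text{for some diagonal }\mathbf\Lambda\succ0. \tag{8}$$

One may take $\chi=1$ for diagonal $\mathbf D$, and $\chi=\lambda_{\max}(\mathbf D)/\lambda_{\min}(\mathbf D)$ for any $\mathbf D$.

**Proposition 1.** *Let $\varphi'$ be $\ell$-Lipschitz, let $b\ne y$, and put $\tau_s=y+s(b-y)$. Then*

$$\partial_b^{\beta,\delta}\varphi(y)=\int_0^1\big[\varphi'(\tau_s)+\delta(y-b)\varphi''(\tau_s)\big]\,(1-\beta)s^{-\beta}\,ds. \tag{9}$$

*Consequently, $|\partial_b^{\beta,\delta}\varphi(y)-\varphi'(y)|\le(\kappa+|\delta|)\,\ell\,|y-b|$ for all $y$ and $b$.*

**Theorem 1.** *Let Assumptions 1–3 hold, and run CFGD-1 or CFGD-2 subject to (6) and (7). Put $\rho=(\kappa+|\delta|)\,\ell\,|\mu|$, so that $\rho=K|\mu|$ when $\delta=0$. If $\chi\rho^2<1$, then for every $T\ge1$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|_{\mathbf D}^2\le\frac{2\,(f(x_0)-f^*)}{(1-\chi\rho^2)\,T}. \tag{10}$$

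The constant in (4) satisfies $2c=1-K\mu(K\mu+4)$ and is positive on the published range. Comparing it with (10) gives the following.

**Corollary 1.** *Under Assumptions 1–3, (6) and (7), the published bound (4) holds for every $\mu$ in the published range such that*

$$\chi\rho^2\le K\mu(K\mu+4). \tag{11}$$

*For $\delta=0$ and $\mu\ge0$, this condition is $(\chi-1)K\mu\le4$. It then holds on the whole interval $0\le\mu<0.236/K$ if $\mathbf D$ is diagonal or has condition number at most $17$. For arbitrary $\mathbf D$ and $\delta$, it holds for all sufficiently small $\mu\ge0$.*

For diagonal stepsizes and $\delta\le0$, Example 1 shows that (11) is also necessary.

**Remark.** Assumptions 1–3 and (7) are invariant under orthogonal changes of variables. If (5) and (6) are applied along an orthonormal eigenbasis of $\mathbf D$, then (10) holds with $\chi=1$ for every $\mathbf D$ satisfying (7). This modifies the algorithm.

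## 4 Distributed Setting

Now let $f=\frac1n\sum_{j=1}^nf_j$.

**Assumption 4.** *Each $f_j$ has a finite lower bound $f_j^*$ and satisfies Assumption 2 with a matrix $\mathbf L_j\succ0$.*

The two distributed algorithms of MVR are

$$x_{t+1}=x_t-\frac1n\sum_{j=1}^n\mathbf P_{tj}\,\partial_{b_{tj}}^{\beta,\delta}f_j(x_t),$$

where the $\mathbf P_{tj}$ are independent copies of the matrix $\mathbf P=\mathbf P_0$ of Section 2, assumed square integrable. The terminal $b_{tj}$ satisfies (6) with a parameter $\mu_j$. As in MVR's statement, the right side of (6) involves the global function $f$. Define

$$\mathbf V=\mathbb E[(\mathbf P-\mathbf D)^\top\mathbf L(\mathbf P-\mathbf D)],\qquad \lambda_{\mathbf D}=\max_j\lambda_{\max}(\mathbf L_j^{1/2}\mathbf V\mathbf L_j^{1/2}),\qquad \Delta^*=f^*-\frac1n\sum_jf_j^*.$$

Let $\omega\ge0$ be such that

$$\mathbf V\preceq\mathbf W\preceq\mathbf V+\omega\mathbf D\quad\text{for some diagonal }\mathbf W. \tag{12}$$

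Such an $\omega$ always exists, as the choice $\mathbf W=\lambda_{\max}(\mathbf V)\mathbf I_d$ shows.

**Theorem 2.** *Let Assumptions 1–4 hold and let $\mathbf{DLD}\preceq\mathbf D$. Put*

$$\rho=(\kappa+|\delta|)\max_j\lambda_{\max}(\mathbf L_j)|\mu_j|,\quad a=1+\rho,\quad q=\frac{a^2\lambda_{\mathbf D}}n,\quad c'=\frac12\Big(1-\chi\rho^2-\frac{a\rho\,\omega}n\Big).$$

*If $c'>0$, then for every $T\ge1$,*

$$\min_{0\le t<T}\mathbb E\|\nabla f(x_t)\|_{\mathbf D}^2\le\frac{(1+qT)(f(x_0)-f^*)}{c'T}+\frac{q\Delta^*}{c'}. \tag{13}$$

Using $1+qT\le(1+q)^T$ and dividing by $(\det\mathbf D)^{1/d}$ gives the bound of MVR's Theorem 2, with constant $c'$.

**Corollary 2.** *Let $\mathbf D$ be diagonal, $\delta=0$, $\rho<0.236$ and $\omega\le3n$. Then $c'\ge1-\rho-(1+\rho)^2/2>0$. For diagonal $\mathbf D$ and Rand-$k$ sketches, one may always take $\omega=1$.*

## 5 Counterexamples

If $f$ is quadratic with Hessian $\mathbf H$, then (9) gives

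$$\big(\partial_b^{\beta,\delta}f(x)\big)^{(i)}=\partial_if(x)+(\kappa-\delta)\,\mathbf H_{ii}\,(b^{(i)}-x^{(i)}). \tag{14}$$

Examples 1–3 use identity sketches and obey MVR's rule $|x_t^{(i)}-b_t^{(i)}|=\mu\,\partial_if(x_t)$ literally at every step.

**Example 1 (sharpness, and negative $\mu$).** Let $f(x)=x^2/2$, $f^*=0$, $\mathbf L=\mathbf D=1$, $\delta\le0$ and $\mu\ne0$. Take $x_0=\operatorname{sgn}\mu$ and $b_t=x_t-|\mu|x_t$. By (14), $x_{t+1}=\rho x_t$, so

$$\sum_{t<T}\|\nabla f(x_t)\|_{\mathbf D}^2=2(f(x_0)-f^*)\sum_{t<T}\rho^{2t}.$$

Thus the constant in (10) is optimal for $\chi=1$, and no $\mathcal O(1/T)$ bound holds when $\rho\ge1$. It follows that (4) fails for large $T$ whenever (11) fails with $\chi=1$. This includes every negative $\mu$ in the published range.

**Example 2 (a non-diagonal stepsize stalls).** Let $\delta=0$, $\mu>0$ and $\theta=\kappa\mu$. Put

$$u=(1,2)^\top,\quad v=(1-\theta,\;2-8\theta)^\top,\quad f(x)=\tfrac12\langle u,x\rangle^2,\quad \mathbf L=uu^\top,\quad \mathbf D=(uu^\top+vv^\top)^{-1}.$$

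The inverse exists because $\det[u\ v]=-6\theta$. The vectors $u,v$ are orthonormal in the $\mathbf D$ inner product, and (7) holds because $\mathbf L\preceq\mathbf D^{-1}$.

Take $b_t=x_t-\mu\nabla f(x_t)$ and $\langle u,x_0\rangle=1$. Whenever $\langle u,x_t\rangle=1$, the gradient is $u$ and the fractional gradient is $v$, by (14). Hence $\langle u,x_{t+1}\rangle=1-u^\top\mathbf Dv=1$. So $\|\nabla f(x_t)\|_{\mathbf D}^2=1$ for all $t$, and (4) fails with any positive constant.

For $\rho=5\theta\le1$, the condition number $\chi$ of $\mathbf D$ is at most $(\operatorname{tr}\mathbf D^{-1})^2/\det\mathbf D^{-1}\le100/(36\theta^2)$. Therefore $\chi\rho^2<70$, and the threshold $\chi\rho^2<1$ in Theorem 1 is sharp up to an absolute factor. If a positive definite $\mathbf L$ is wanted, take $\mathbf L=\mathbf D^{-1}$ and $\theta$ small. The iterates are unchanged and $K\mu\le10\theta$.

These two examples locate the errors in MVR's display (28). It substitutes a coordinatewise bound inside a $\mathbf D$ inner product, and it replaces a distance by a signed quantity.

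**Example 3 (the upper bound (3) is not enough).** Let $\mathbf L=\mathbf D=1$, $\delta=0$ and $\mu>0$. Put $f(y)=y-y^2/(2\kappa\mu)$ on $[0,\mu]$, and extend it to a $C^1$ function with $f''=1$ elsewhere. Then $f$ is bounded below and satisfies (3). At $x=0$ with $b=\mu$, the fractional derivative vanishes by (14). The method stays at $0$, although $f'(0)=1$.

**Example 4 (the distributed bound needs a restriction on the sketch).** Let $n=1$ and keep $f$, $\delta$, $x_0$ and the terminal rule of Example 2, with $0<5\theta<0.236$. Run CFGD-1 with

$$\mathbf D=\operatorname{Diag}(\tfrac14,\tfrac1{16}),\qquad \mathbf L=\mathbf L_1=uu^\top+\varepsilon\mathbf I_2,\qquad \mathbf A_t=\mathbf I_2+\xi_tww^\top,\qquad w=(2,-1)^\top.$$

Here the $\xi_t\ge-1/5$ are i.i.d. with mean zero and variance $(4/(9\theta))^2$. For small $\varepsilon>0$ we have $\mathbf{DLD}\preceq\mathbf D$, since $u^\top\mathbf Du=1/2$.

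The quantity $z_t=\langle u,x_t\rangle$ satisfies $z_{t+1}=(1-u^\top\mathbf Dv-\frac{9\theta}4\xi_t)z_t$. Hence $\mathbb E\|\nabla f(x_t)\|_{\mathbf D}^2=\frac12\mathbb Ez_t^2\ge\frac12$ for all $t$. On the other hand, $\Delta^*=0$, and $\lambda_{\mathbf D}=\mathcal O(\varepsilon)$ because $w\perp u$. Fixing a large $T$ and letting $\varepsilon\to0$ contradicts MVR's distributed bound with the constant $c$ of (4).

## 6 Conclusion

Under the terminal rule (6), the fractional gradient is the ordinary gradient with a relative error of at most $\rho$ in each coordinate. Convergence of CFGD follows from this fact by completing a square. For diagonal stepsizes and $\delta\le0$, the resulting constant cannot be improved.

### Future Work

For $\chi>1$, we have located the convergence threshold only up to an absolute factor. Its exact value, and the best constant for $\delta>0$, are not determined here.

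### Limitations

We do not prove MVR's statements in their printed generality, since they are false. Condition (11) is shown to be necessary only for diagonal stepsizes with $\delta\le0$. The distributed terminal rule uses the global gradient, which a client does not ordinarily know. None of our bounds shows an advantage of fractional over ordinary gradients.

## References

Aggarwal, A. 2024. Convergence Analysis of Fractional Gradient Descent. *Transactions on Machine Learning Research*. arXiv:2311.18426.

Ajalloeian, A.; and Stich, S. U. 2020. On the Convergence of SGD with Biased Gradients. arXiv:2008.00051.

Hai, P. V.; and Rosenfeld, J. A. 2021. The gradient descent method from the perspective of fractional calculus. *Mathematical Methods in the Applied Sciences*, 44(7): 5520–5547.

Khaled, A.; and Richtárik, P. 2020. Better Theory for SGD in the Nonconvex World. arXiv:2002.03329.

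Li, H.; Karagulyan, A.; and Richtárik, P. 2023. Det-CGD: Compressed Gradient Descent with Matrix Stepsizes for Non-Convex Optimization. arXiv:2305.12568. Published at ICLR 2024.

Mazumder, A.; Vyas, K.; and Rathore, P. 2026. (Distributed) Fractional Gradient Descent with Matrix Stepsizes for Non-Convex Optimisation. *1st Workshop on Federated Learning for Critical Applications, AAAI 2026*.

Shin, Y.; Darbon, J.; and Karniadakis, G. E. 2021. A Caputo fractional derivative-based algorithm for optimization. arXiv:2104.02259.

# Supplementary Material

## A Single Node Case

### Proof of Proposition 1

The three Caputo derivatives in (5) share the kernel $|y-\tau|^{-\beta}/\Gamma(1-\beta)$, so

$$\partial_b^{\beta,\delta}\varphi(y)=\frac{\int_b^y[\varphi'(\tau)+\delta(y-b)\varphi''(\tau)]\,|y-\tau|^{-\beta}\,d\tau}{\int_b^y|y-\tau|^{-\beta}\,d\tau}.$$

Substituting $\tau=\tau_s$ gives (9). For almost every $s$, the bracket in (9) differs from $\varphi'(y)$ by at most $(s+|\delta|)\,\ell\,|y-b|$. The weight $(1-\beta)s^{-\beta}$ is a probability density on $(0,1)$ with mean $\kappa$, which gives the bound. For $b=y$ the bound holds by definition. ∎

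### Proof of Theorem 1

Write $g=\nabla f(x_t)$ and $h=\partial_{b_t}^{\beta,\delta}f(x_t)$. Proposition 1 and (6) give $|h^{(i)}-g^{(i)}|\le\rho|g^{(i)}|$ for every $i$. Since $\mathbf\Lambda$ in (8) is diagonal,

$$\|h-g\|_{\mathbf D}^2\le\chi\|h-g\|_{\mathbf\Lambda}^2\le\chi\rho^2\|g\|_{\mathbf\Lambda}^2\le\chi\rho^2\|g\|_{\mathbf D}^2. \tag{15}$$

Now use (3), $\mathbb E[\mathbf P_t]=\mathbf D$ and (7), and complete the square:

$$\begin{aligned}\mathbb E_tf(x_{t+1})-f(x_t)&\le-\langle g,\mathbf Dh\rangle+\tfrac12\|h\|_{\mathbf D}^2\\&=\tfrac12\|h-g\|_{\mathbf D}^2-\tfrac12\|g\|_{\mathbf D}^2\;\le\;-\tfrac12(1-\chi\rho^2)\|g\|_{\mathbf D}^2.\end{aligned} \tag{16}$$

Take expectations, which are finite by induction because $f\ge f^*$. Summing over $t<T$ and using $f(x_T)\ge f^*$ gives (10). ∎

## B Distributed Case

### Proof of Theorem 2

Write $g_j=\nabla f_j(x_t)$ and $h_j=\partial_{b_{tj}}^{\beta,\delta}f_j(x_t)$, and let $g$ and $h$ be their averages over $j$. Proposition 1 gives $|h_j^{(i)}-g_j^{(i)}|\le\rho|g^{(i)}|$. The same bound then holds for $h-g$, so (15) remains valid.

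The step $x_t-x_{t+1}$ has conditional mean $\mathbf Dh$. By independence of the sketches,

$$\mathbb E_t\|x_t-x_{t+1}\|_{\mathbf L}^2=\|h\|_{\mathbf{DLD}}^2+\frac1{n^2}\sum_j\|h_j\|_{\mathbf V}^2.$$

As $\mathbf{DLD}\preceq\mathbf D$, the computation (16) becomes

$$\mathbb E_tf(x_{t+1})-f(x_t)\le-\tfrac12(1-\chi\rho^2)\|g\|_{\mathbf D}^2+\frac1{2n^2}\sum_j\|h_j\|_{\mathbf V}^2. \tag{17}$$

*The variance term.* Since $\mathbf W$ in (12) is diagonal, $\|h_j-g_j\|_{\mathbf V}\le\|h_j-g_j\|_{\mathbf W}\le\rho\|g\|_{\mathbf W}$. By Cauchy–Schwarz and (12),

$$\|h_j\|_{\mathbf V}^2\le\big(\|g_j\|_{\mathbf V}+\rho\|g\|_{\mathbf W}\big)^2\le a\big(\|g_j\|_{\mathbf V}^2+\rho\|g\|_{\mathbf V}^2+\rho\,\omega\|g\|_{\mathbf D}^2\big).$$

Convexity gives $\|g\|_{\mathbf V}^2\le\frac1n\sum_j\|g_j\|_{\mathbf V}^2$. Moreover,

$$\|g_j\|_{\mathbf V}^2\le\lambda_{\mathbf D}\|g_j\|_{\mathbf L_j^{-1}}^2\le2\lambda_{\mathbf D}\,(f_j(x_t)-f_j^*),$$

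where the second inequality follows from (3) for $f_j$ at $y=x_t-\mathbf L_j^{-1}g_j$. Together these give

$$\frac1n\sum_j\|h_j\|_{\mathbf V}^2\le2a^2\lambda_{\mathbf D}\,(f(x_t)-f^*+\Delta^*)+a\rho\,\omega\|g\|_{\mathbf D}^2.$$

*The recursion.* Put $\zeta_t=\mathbb Ef(x_t)-f^*\ge0$, and let $r$ be the left side of (13). Inserting the last bound into (17) yields

$$\zeta_{t+1}\le\zeta_t-c'r+q(\zeta_t+\Delta^*)\qquad(t<T).$$

Let $\eta=c'r-q(\zeta_0+\Delta^*)$. The claim (13) is equivalent to $\eta\le\zeta_0/T$, which is clear if $\eta\le0$. If $\eta>0$, then $\zeta_t\le\zeta_0$ implies $\zeta_{t+1}\le\zeta_t-\eta$. By induction, $0\le\zeta_T\le\zeta_0-T\eta$. ∎

The linear factor $1+qT$ can also be obtained by summing the geometric weights of Khaled and Richtárik (2020) exactly. The induction avoids introducing them.

### Proof of Corollary 2

We have $a\omega/n\le1.236\cdot3<4$. Hence $2c'\ge1-\rho^2-4\rho=2(1-\rho)-(1+\rho)^2$, which is positive for $\rho<0.236$.

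A Rand-$k$ sketch keeps a uniformly random set of $k$ coordinates and scales them by $d/k$. It commutes with a diagonal $\mathbf D$, so the two algorithms coincide. If $k=d$, then $\mathbf V=0$ and we take $\mathbf W=0$.

Otherwise, put $\gamma=\frac{d-k}{k(d-1)}\le1$. The diagonal entries of the sketch have variance $\gamma(d-1)$ and pairwise covariance $-\gamma$. Writing $\mathbf M=\mathbf{DLD}$, and $\operatorname{diag}(\mathbf M)$ for its diagonal part, we get

$$\mathbf V=\gamma d\operatorname{diag}(\mathbf M)-\gamma\mathbf M.$$

Since $0\preceq\mathbf M\preceq\mathbf D$, the matrix $\mathbf W=\gamma d\operatorname{diag}(\mathbf M)$ satisfies (12) with $\omega=1$. ∎
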